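# Calderón Preconditioning for High-Frequency Scattering at Polyhedral Multi-Screens

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse a block diagonal Calderón preconditioner for lowest-order Galerkin discretizations of the Helmholtz weakly singular and hypersingular equations, with explicit dependence on the wave number $k$. The scatterer is a polyhedral multi-screen with arbitrary junctions. The preconditioner has one block per flat panel, a diagonal scaling for unknowns on panel edges, and no coarse space.

We prove that, up to powers of $|\log h|$, the condition number equals the normalized cut-off resolvent norm $\rho$ of the scattering problem. This holds on quasi-uniform meshes for which $hk^{7/6}$ is small compared with a negative power of $\rho|\log h|$. For the Dirichlet problem the mesh must also be uniform on each panel, unless $h\le k^{-3/2}$. On such meshes the condition number is polylogarithmic in $1/h$, uniformly in $k$, for every star-shaped sound-soft multi-screen. With a fixed amount of absorption, the same holds for every polyhedral multi-screen and both boundary conditions. The exponent $7/6$ cannot be lowered, even for a single panel.

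## 1 Introduction

This paper concerns acoustic waves scattered by an assembly $\Gamma\subset\mathbb R^3$ of thin flat plates that are many wavelengths across. The scattered field is the outgoing solution of

$$-\Delta U-\kappa^2U=0\ \text{ in }\mathbb R^3\setminus\Gamma,\qquad U=g_D\ \text{ or }\ \partial_nU=f_N\ \text{ on }\Gamma .$$

We write

$$\kappa^2=k^2+i\beta k,\qquad k\ge2,\quad 0\le\beta\le1,\quad\operatorname{Re}\kappa>0,$$

and the case of main interest is $\beta=0$. The aim is to decide whether Calderón preconditioning [14, 20] of the first-kind boundary integral equations (BIEs) for these problems stays effective as $k\to\infty$.

At fixed frequency much is known. On a simple screen, preconditioning with the operator of opposite order loses only logarithms of the mesh size $h$ [15]. Claeys and Hiptmair [8] built trace spaces on multi-screens as quotient spaces. In that setting, Cools and Urzúa-Torres [9] proposed a block diagonal Calderón preconditioner. They bounded its spectral condition number by $C(1+|\log h|)^2$ on their "type A" multi-screens, assuming certain projections, one of which was constructed by Averseng [2]. Averseng, Claeys and Hiptmair [3] obtained a similar bound for a substructuring method for the Laplace hypersingular equation on general polygonal multi-screens. The constant in [9] depends on $\kappa$ in an unspecified way. In the Dirichlet experiments reported there, much of the gain is already lost at $\kappa=10$.

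The estimates that track the frequency involve powers of $k$. For a flat screen, Chandler-Wilde and Hewett [5] bound the condition numbers of the two operators, in $k$-weighted Sobolev norms, by $Ck^{1/2}$ and $Ck^{2/3}$. Chandler-Wilde and Sadeghi [7] treat the weakly singular operator on screens that are not flat. Galkowski, Müller and Spence [11] bound iteration counts for second-kind equations on smooth convex obstacles. For open arcs, Alouges and Averseng [1] designed square-root preconditioners whose robustness in $k$ is observed numerically.

We show that blockwise Calderón preconditioning loses no power of $k$ when the blocks are the flat panels of $\Gamma$. Let $\mathbf A$ be the Galerkin matrix, $\mathbf B$ the preconditioner, and $\rho$ the normalized resolvent norm (4). Theorem 1 states that

$$C^{-1}(1+|\log h|)^{-p}\rho\ \le\ \operatorname{cond}_2(\mathbf B^{1/2}\mathbf A\mathbf B^{1/2})\ \le\ C(1+|\log h|)^{p}\rho .$$

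It requires the meshes of Assumption 1 and the resolution condition (7). For bounded $\rho$, that condition is $h\lesssim k^{-7/6}$ up to logarithms. Any further growth therefore comes from the scattering problem itself. Corollary 1 gives cases in which $\rho$ is bounded, and Theorem 2 shows that the exponent $7/6$ is sharp.

On one plane, the two operators have the reciprocal symbols $(|\xi|^2-\kappa^2)^{\mp1/2}$, up to a factor $\frac12$. This suggests norms with a weight at the glancing frequencies $|\xi|=k$, as in the trace estimates of Tataru [21] and Galkowski [10] for smooth hypersurfaces. The difficulty is to control, in these norms, the waves that the panels exchange near junctions and corners.

To do so, Section 2 equips the quotient spaces of [8] with norms of Bourgain type, similar to those in [13]. We compare these norms by a Morawetz estimate on cones and an induction on the dimension. The argument is a wave analogue of the fact that a billiard trajectory in a polyhedral angle has a bounded number of reflections [18]. Section 3 defines and analyses the preconditioner, and Section 4 proves sharpness. The supporting estimates are proved in the Appendix.

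## 2 Quotient Spaces at High Frequency

### 2.1 Geometry

**Definition 1.** A *polyhedral multi-screen* is a finite union $\Gamma=\Gamma_1\cup\dots\cup\Gamma_J$ of closed convex polygons in $\mathbb R^3$, called *panels*. Any two panels are disjoint, or intersect in a common vertex or a common edge.

After subdivision, this includes every piecewise flat multi-screen of types A, B and C in [9]. We scale $\Gamma$ to lie in the open unit ball $B_1$. We write $\Pi_j$ for the plane of $\Gamma_j$, $E$ for the union of all panel edges, and $N_t(S)$ for the $t$-neighbourhood of a set $S$.

Throughout, $0<h\le1/k$ and $L=1+|\log h|$. We write $a\lesssim b$ for $a\le Cb$, and

$$a\lessapprox b\quad\text{for}\quad a\le CL^pb .$$

The two-sided versions are $\simeq$ and $\approx$. Constants depend only on $\Gamma$ and on the regularity constants of the meshes, and never on $k$, $\beta$ or $h$. The exponent $p$ depends only on the largest number of edges of a panel.

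A function or functional is *localized* if it is supported in a ball independent of $k$ and $h$. A *cut-off* is a fixed function $\chi\in C_c^\infty(\mathbb R^3;[0,1])$ equal to one near $\Gamma$. We fix a cut-off $\chi_0$ supported in $B_1$, and a cut-off $\chi_1$ equal to one on $B_1$.

### 2.2 Trace spaces

Pairings are bilinear, so $(u,v)=\int uv$, and gradients are taken in $\mathbb R^3\setminus\Gamma$. We write $\|u\|_S$ for the $L^2(S)$ norm and $\|u\|_{1,k,S}^2=\|\nabla u\|_S^2+k^2\|u\|_S^2$. The set $S$ is omitted when it is the whole space. Put

$$a(u,v)=(\nabla u,\nabla v)-\kappa^2(u,v).$$

Following [8], consider the nested spaces

$$\mathcal V_D=H^1_{0,\Gamma}(\mathbb R^3)\ \subset\ \mathcal V_0=H^1(\mathbb R^3)\ \subset\ \mathcal V_N=H^1(\mathbb R^3\setminus\Gamma).$$

A function in $\mathcal V_N$ has two traces $u^\pm$ on each panel. It lies in $\mathcal V_0$ exactly when they agree, and in $\mathcal V_D$ exactly when they vanish [2, Lemma 2.1].

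For each of these spaces $\mathcal V$, let $A_{\mathcal V}\ge0$ be the self-adjoint Laplacian on $L^2(\mathbb R^3)$ with form domain $\mathcal V$. Define

$$\|u\|_{\mathcal V}=\big\|\,|A_{\mathcal V}-k^2-ik|^{1/2}u\big\| . \tag{1}$$

The spectral theorem gives

$$k\|u\|^2\le\|u\|_{\mathcal V}^2\lesssim\|u\|_{1,k}^2\lesssim k\|u\|_{\mathcal V}^2,\qquad |a(u,v)|\le\|u\|_{\mathcal V}\|v\|_{\mathcal V}. \tag{2}$$

The three norms come from three different operators, and (2) relates them only up to a factor $k^{1/2}$. The whole analysis rests on the following improvement, proved in Appendix A.2.

**Proposition 1.** *Every cut-off satisfies $\|\chi u\|_{\mathcal V}\lessapprox\|u\|_{\mathcal V}$ in each of the three spaces. For localized $u$,*

$$\|u\|_{\mathcal V_D}\approx\|u\|_{\mathcal V_0}\quad(u\in\mathcal V_D),\qquad \|u\|_{\mathcal V_0}\approx\|u\|_{\mathcal V_N}\quad(u\in\mathcal V_0).$$

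We will use it without further mention to insert cut-offs and to change between these norms. The jump spaces of [8] receive the induced norms:

- For the Dirichlet problem, $\widetilde X=\widetilde H^{-1/2}([\Gamma])$ consists of the functionals on $\mathcal V_0$ that vanish on $\mathcal V_D$. It carries the norm dual to $\|\cdot\|_{\mathcal V_0}$.
- For the Neumann problem, $\widetilde X=\widetilde H^{1/2}([\Gamma])=\mathcal V_N/\mathcal V_0$ carries the quotient norm of $\|\cdot\|_{\mathcal V_N}$. The class $[u]$ is determined by $u^+-u^-$.

On a plane we use the unitary Fourier transform and the mutually dual norms

$$\|g\|_\pm^2=\int_{\mathbb R^2}w^{\pm1}|\hat g|^2\,d\xi,\qquad w(\xi)=\big||\xi|^2-k^2-ik\big|^{1/2}\ge k^{1/2}. \tag{3}$$

Functions on a panel are extended to its plane by zero.

### 2.3 The two first-kind BIEs

Let $\bullet\in\{D,0,N\}$ and let $F$ be a localized functional on $\mathcal V_\bullet$. We denote by $R_\bullet F$ the outgoing function, locally in $\mathcal V_\bullet$, with $a(R_\bullet F,v)=F(v)$ for all compactly supported $v\in\mathcal V_\bullet$. It exists and is unique, unless $\beta=0$ and $k^2$ is an eigenvalue of a bounded component of $\mathbb R^3\setminus\Gamma$. We exclude that case and set

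$$\rho_\bullet=1+k\,\|R_\bullet\|_{L^2(B_1)\to L^2(B_1)}. \tag{4}$$

The free resolvent satisfies the classical bound $\|R_0g\|_{1,k,B}\lesssim\|g\|$ for $g$ supported in any fixed ball $B$. In particular $\rho_0\lesssim1$. Replacing $B_1$ in (4) by a larger fixed ball changes $\rho_\bullet$ by a bounded factor. This follows from the symmetry of $R_\bullet$ and the identity

$$R_\bullet g=(1-\chi_0)R_0g+R_\bullet\big(\chi_0g-[\Delta,\chi_0]R_0g\big).$$

We write $\rho$ for $\rho_D$ or $\rho_N$, according to the problem at hand.

**Lemma 1.** *For localized $F$ and every cut-off $\chi$, we have $\|\chi R_\bullet F\|_{\mathcal V_\bullet}\lessapprox\rho_\bullet\|F\|_{\mathcal V_\bullet'}$.*

*Proof.* We may enlarge $\chi$ so that it equals one near the support of $F$. Let $z=k^2+ik$, $A=A_{\mathcal V_\bullet}$ and $u=(A-z)^{-1}F$, so that $\|u\|_{\mathcal V_\bullet}=\|F\|$. Then $R_\bullet F=\chi u-R_\bullet g$ with $g=(z-\kappa^2)\chi u-[\Delta,\chi]u$. By (2), $\|g\|\lesssim k^{1/2}\|F\|$.

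Definition (4) and Caccioppoli's inequality give $\|(A-z)\chi R_\bullet g\|\lesssim\rho_\bullet\|g\|$. It remains to use $\|v\|_{\mathcal V_\bullet}\le k^{-1/2}\|(A-z)v\|$. ∎

The potentials $\mathcal P$ and the bilinear forms $\mathsf a$ of the weakly singular operator $\mathsf V_\kappa$ and the hypersingular operator $\mathsf W_\kappa$ are

$$\begin{aligned}
&\text{Dirichlet:}&&\mathcal P\mu=R_0\mu,&&\mathsf a(\mu,\nu)=\langle\nu,\mathcal P\mu\rangle,\\
&\text{Neumann:}&&\mathcal P[u]=u-R_0\big(a(u,\cdot)|_{\mathcal V_0}\big),&&\mathsf a(\mu,[v])=a(\mathcal P\mu,v).
\end{aligned}$$

Here $u$ and $v$ are localized representatives. Lemma 1 for $R_0$, together with (2) and Proposition 1, gives at once

$$\|\chi\mathcal P\mu\|_{\mathcal V_N}\lessapprox\|\mu\|_{\widetilde X},\qquad|\mathsf a(\mu,\nu)|\lessapprox\|\mu\|_{\widetilde X}\|\nu\|_{\widetilde X}. \tag{5}$$

On a single panel, the two operators generate the norms (3).

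**Lemma 2.** *Let $\psi\in L^2(\Gamma_j)$ and $y\in H^1_0(\Gamma_j)$. Then $\langle\mathsf V_\kappa\psi,\bar\psi\rangle$ lies in the closed first quadrant and $\langle\mathsf W_\kappa y,\bar y\rangle$ in the closed fourth quadrant. Their moduli are $\simeq\|\psi\|_-^2$ and $\simeq\|y\|_+^2$, respectively.*

*Proof.* Let $q=(|\xi|^2-\kappa^2)^{1/2}$, taken in the closed fourth quadrant. The two numbers equal $\frac12\int q^{-1}|\hat\psi|^2$ and $\frac12\int q|\hat y|^2$; see [5, Theorem 3.1], where the sign of the hypersingular operator is reversed. Their moduli are therefore comparable to the same integrals with $|q|$ in place of $q$. Since $|q|\le w\le|q|+k^{1/2}$, only two inequalities remain.

Choose $\omega\in C_c^\infty(\mathbb R^2)$ equal to one on $\Gamma_j$. From $\psi=\omega\psi$ we get $|\hat\psi|^2\lesssim|\hat\omega|*|\hat\psi|^2$. The mean of $|q|^{-1}$ over the unit disc about $\xi$ is $\lesssim w(\xi)^{-1}$, and $w(\xi)\lesssim(1+|\xi-\xi'|)w(\xi')$. Hence $|\hat\omega|*|q|^{-1}\lesssim w^{-1}$, and

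$$\int|q|^{-1}|\hat\psi|^2\lesssim\|\psi\|_-^2\le k^{-1/2}\|\psi\|^2 .$$

Applying this to $y$ and using Cauchy–Schwarz gives $k^{1/2}\|y\|^2\lesssim\int|q||\hat y|^2$. ∎

## 3 Calderón Preconditioning on Flat Panels

**Assumption 1.**

1. The triangular mesh $\mathcal T_h$ of $\Gamma$ is induced by a conforming, shape-regular, quasi-uniform tetrahedral mesh of $(-2,2)^3$ of width $h$, in which every panel is a union of faces.
2. For the Dirichlet problem only, either $h\le k^{-3/2}$, or the mesh is *uniform on each panel*. The latter means that any two triangles of a panel with a common edge form a parallelogram.

Uniform refinements of a tetrahedral mesh whose faces include the panels satisfy both parts. The tetrahedra are needed only in the analysis.

On each panel we use a space $Y_j\subset H^1_0(\Gamma_j)$ of piecewise linears and a space $Z_j$ of piecewise constants, of equal dimension. One lives on $\mathcal T_h$ and is called primal. The other lives on the barycentric refinement and is called dual [4, 19]. Let $\mathbf M_j$ be the matrix of their $L^2$ pairing, with rows indexed by the dual basis. It is sparse, and Lemma 10 shows that it is well conditioned.

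### 3.1 Blocks for the hypersingular operator

Let $\widetilde X_h$ consist of the jumps of those functions in $\mathcal V_N$ that are affine on each tetrahedron, as in [3].

The *sides* of a node $x$ of $\mathcal T_h$ are the components into which $\Gamma$ cuts the open star of $x$. Restrict the hat function of $x$ to each side, and take the jumps. These jumps span $\widetilde X_h$, and the only relations among them are that they sum to zero at each node. We obtain a basis by dropping one side at every node.

The nodes inside $\Gamma_j$ give the usual surface hat functions, which span the primal space $Y_j$. The remaining unknowns sit on $E$. The dual space $Z_j$ is spanned by the indicator functions of the barycentric dual cells of the nodes inside $\Gamma_j$. Let $\check{\mathbf A}_j$ be the Galerkin matrix of $\mathsf V_\kappa$ on $Z_j$, and put $\mathbf C_j=\operatorname{Re}\check{\mathbf A}_j+\operatorname{Im}\check{\mathbf A}_j$.

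### 3.2 Blocks for the weakly singular operator

Now $\widetilde X_h=\bigoplus_jZ_j$, where the primal space $Z_j$ consists of the piecewise constants on $\Gamma_j$. There are no unknowns on $E$.

The dual space $Y_j$ is that of [4], with boundary values set to zero. Its elements are continuous and piecewise linear on the barycentric refinement, and have an arbitrary value $c_T$ at the barycentre of each triangle $T$. At a vertex or edge midpoint inside $\Gamma_j$, they take the average of the $c_T$ over the adjacent triangles. Let $\check{\mathbf A}_j$ be the Galerkin matrix of $\mathsf W_\kappa$ on $Y_j$, and put $\mathbf C_j=\operatorname{Re}\check{\mathbf A}_j-\operatorname{Im}\check{\mathbf A}_j$.

### 3.3 The block preconditioner

For either problem, let $\mathbf A$ be the Galerkin matrix of $\mathsf a$ on $\widetilde X_h$. Define

$$\mathbf P=\operatorname{diag}\big((\mathbf M_j^{-1}\check{\mathbf A}_j\mathbf M_j^{-T})_j,\ h^{-1}\mathbf I\big),\qquad
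\mathbf B=\operatorname{diag}\big((\mathbf M_j^{-1}\mathbf C_j\mathbf M_j^{-T})_j,\ h^{-1}\mathbf I\big), \tag{6}$$

where the last block acts on the unknowns on $E$, if there are any. The matrix $\mathbf P$ has the usual Calderón blocks. By Lemma 2, its variant $\mathbf B$ is real, symmetric and positive definite.

The blockwise use of the opposite-order operator comes from [9], where the blocks are sheets bent across the junction. The separate treatment of $E$ is the wire-basket splitting used in [3].

**Proposition 2.** *Under Assumption 1, and for $hk^{7/6}$ small enough, every $\mu\in\widetilde X_h$ with coefficient vector $\mathbf x$ satisfies $\mathbf x^*\mathbf B^{-1}\mathbf x\approx\|\mu\|_{\widetilde X}^2$.*

*Proof.* Let $\mu_j$ be the part of $\mu$ in the primal space of $\Gamma_j$. The $j$-th block contributes $\sup_{\mathbf y}|\mathbf y^*\mathbf M_j\mathbf x_j|^2/\mathbf y^*\mathbf C_j\mathbf y$. By Lemmas 2 and 10, this is $\approx\|\mu_j\|_+^2$ for the Neumann problem and $\approx\|\mu_j\|_-^2$ for the Dirichlet problem. Below, $\theta_j$ is the function from Lemma 8 with $\delta=h$.

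*Neumann problem.* We must show that $\|\mu\|^2_{\widetilde X}\approx\sum_j\|\mu_j\|_+^2+h|\mathbf x_E|^2$.

The part of $\mu$ on $E$ is the jump of a combination of restricted hat functions. The squared $\|\cdot\|_{1,k}$ norm of that combination is $\lesssim h|\mathbf x_E|^2$. Next, multiply the even lifting of $\mu_j$ from Lemma 8 by $\chi_1$ and by the indicator function of one side of $\Pi_j$. The product has jump $\mu_j$ and lies in both $\mathcal V_N$ and $H^1(\mathbb R^3\setminus\Pi_j)$. Its norm (1) in the second space is $\lessapprox\|\mu_j\|_+$. By (15), the same bound holds in $\mathcal V_N$. This proves the upper bound.

Conversely, let $u$ be a localized representative of $\mu$, and put $g=u^+-u^-$. Any two sides of a node are linked by a chain of triangles of $\mathcal T_h$ at that node. So each entry of $\mathbf x_E$ is a signed sum of a bounded number of nodal values of the piecewise affine function $g$. Lemma 9 gives

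$$h|\mathbf x_E|^2\lesssim h^{-1}\|g\|^2_{\Gamma\cap N_{Ch}(E)}\lessapprox\|u\|^2_{\mathcal V_N}.$$

In the same way, $\|\mu_j-\theta_jg\|_{\Gamma_j}\lessapprox h^{1/2}\|u\|_{\mathcal V_N}$, because this difference is supported in $N_{Ch}(E)$. Lemma 8 gives $\|\theta_jg\|_+\lessapprox\|u\|_{\mathcal V_N}$. With the projection $Q_j$ from Lemma 10,

$$\mu_j=Q_j(\theta_jg)+Q_j(\mu_j-\theta_jg).$$

That lemma and the inverse inequality (16) now yield $\|\mu_j\|_+\lessapprox\|u\|_{\mathcal V_N}$.

*Dirichlet problem.* The trace bound in Lemma 8 gives $\|\mu\|_{\widetilde X}\lessapprox\sum_j\|\mu_j\|_-$. Conversely, let $\|g\|_+=1$ on $\Pi_j$, and let $G$ be $\chi_1$ times the lifting of $g$. Let $b$ be the combination of the tetrahedral face bubbles of the triangles of $\Gamma_j$ that has the same triangle means as $(1-\theta_j)g$. By scaling and Lemma 9,

$$\|b\|_{1,k}\lesssim h^{-1/2}\|(1-\theta_j)g\|_{\Gamma_j}\lessapprox1 .$$

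The function $v=\theta_jG+b$ vanishes on the other panels, and $\|v\|_{\mathcal V_0}\lessapprox1$. Since $(\mu_j,g)=\langle\mu,v\rangle$, we get $\|\mu_j\|_-\lessapprox\|\mu\|_{\widetilde X}$. ∎

### 3.4 The discrete inf-sup constant

Let $s\in(0,1]$ be the exponent from Lemma 11, which depends only on $\Gamma$. The resolution condition is

$$\rho\,L^{p}\,\varepsilon\le c,\qquad\varepsilon:=(hk^{7/6})^s, \tag{7}$$

with $p$ large enough and $c$ small enough.

**Proposition 3.** *Under Assumption 1 and (7),*

$$\alpha_h:=\inf_{\mu\in\widetilde X_h}\ \sup_{\nu\in\widetilde X_h}\frac{|\mathsf a(\mu,\nu)|}{\|\mu\|_{\widetilde X}\|\nu\|_{\widetilde X}}\approx\frac1\rho .$$

*Proof.* We rewrite the Galerkin method in the volume and apply a duality argument in the manner of Schatz [17]. Set

$$\begin{aligned}
&\text{Dirichlet }(\bullet=D):&&\mathcal W=\mathcal V_0,&&\mathcal W_h=\{v\in\mathcal W:\textstyle\int_Tv=0\text{ for all }T\in\mathcal T_h\},\\
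&\text{Neumann }(\bullet=N):&&\mathcal W=\mathcal V_N,&&\mathcal W_h=\{v\in\mathcal W:[v]\in\widetilde X_h\}.
\end{aligned}$$

Let $F\in\mathcal W'$ be localized. Call $u$ a *discrete field with source $F$* if it is outgoing, lies locally in $\mathcal W_h$, and satisfies $a(u,v)=F(v)$ for all compactly supported $v\in\mathcal W_h$. Write $u_1=\chi_1u$.

*Step 1: duality.* Let $g\in L^2$ and $f_0\in\mathcal W$ be localized, with $g=k^2f_0$ on $B_1$. Let $\chi$ be a cut-off equal to one on a ball containing $B_1$ and the supports of $g$ and $F$. Put

$$U=R_\bullet g,\qquad M=\|\chi U\|_{\mathcal W}+\|f_0\|_{\mathcal W}.$$

Lemma 11 applies to $\chi U$ with $f=(\kappa/k)^2\chi U+f_0$. It provides a correction $\eta$ and bounds the residual $\mathcal R$. Since $(\chi-\chi_0)u\in\mathcal V_\bullet$, we have $(g,u)=a(U,\chi u)+\mathcal R(\chi_0u)$. Both $u$ and $U$ are outgoing, so Green's identity gives

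$$a(U,\chi u)=a(u,\chi U)=F(\chi U-\eta)+a(u_1,\eta).$$

Therefore

$$|(g,u)-F(\chi U)|\lessapprox\varepsilon M\big(\|F\|_{\mathcal W'}+\|u_1\|_{\mathcal W}\big). \tag{8}$$

*Step 2: a bound for discrete fields.* Let $\mathsf K=|A_{\mathcal W}-k^2-ik|-(A_{\mathcal W}-k^2)$. Then $0\le\mathsf K\le3k^2$ and $\mathsf K\le2|A_{\mathcal W}-k^2-ik|$. Choose

$$g=\chi_1\mathsf K\bar u_1+2|\nabla\chi_1|^2\bar u,\qquad f_0=k^{-2}\chi_1\mathsf K\bar u_1 .$$

Since $\operatorname{Re}a(u_1,\bar u_1)=\operatorname{Re}a(u,\chi_1^2\bar u)+\|u\nabla\chi_1\|^2$, we have

$$\Theta^2:=\|u_1\|_{\mathcal W}^2+\|u\nabla\chi_1\|^2=\operatorname{Re}F(\chi_1\bar u_1)+(g,u).$$

The two bounds on $\mathsf K$ give $\|f_0\|_{\mathcal W}\lessapprox\Theta$ and $\|g\|_{\mathcal V_\bullet'}\lessapprox\Theta$. Hence $M\lessapprox\rho\Theta$ by Lemma 1, and (8) yields $\Theta^2\lessapprox\rho\Theta(\|F\|+\varepsilon\Theta)$. Condition (7) lets us absorb the last term, so

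$$\|u_1\|_{\mathcal W}\lessapprox\rho\|F\|_{\mathcal W'}. \tag{9}$$

*Step 3: lower bound for $\alpha_h$.* Let $\mu\in\widetilde X_h$, and let $\alpha$ be the norm of $\mathsf a(\mu,\cdot)$ on $\widetilde X_h$.

For the Neumann problem, extend $v\mapsto\mathsf a(\mu,[v])$ from $\mathcal W_h$ to a functional $\widetilde F$ on $\mathcal W$ of norm at most $\alpha$. Then $\mathcal P\mu$ is a discrete field with source $\widetilde F(\chi_1\,\cdot)$. Its jump is $\mu$, so (9) gives $\|\mu\|_{\widetilde X}\lessapprox\rho\alpha$.

For the Dirichlet problem, the Hahn–Banach theorem gives $G\in\mathcal V_0$ of norm $\alpha$ with $\langle\nu,G\rangle=\mathsf a(\mu,\nu)$ for all $\nu\in\widetilde X_h$. Then $\mathcal P\mu-\chi_1G$ is a discrete field with source $-a(\chi_1G,\cdot)$. By (9), $\|\chi_1\mathcal P\mu\|_{\mathcal V_0}\lessapprox\rho\alpha$. The identity $\langle\mu,v\rangle=a(\chi_1\mathcal P\mu,\chi_0v)$ again gives $\|\mu\|_{\widetilde X}\lessapprox\rho\alpha$.

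*Step 4: upper bound for $\alpha_h$.* Take $g_1,g_2\in L^2(B_1)$ of norm one. Define $\mu\in\widetilde X_h$ by the Galerkin equations

$$\mathsf a(\mu,\nu)=-\langle\nu,R_0g_1\rangle\quad\text{or}\quad\mathsf a(\mu,[v])=(g_1,v)-a(R_0g_1,v),$$

for the Dirichlet and Neumann problem, respectively. The right-hand sides have norm $\lessapprox k^{-1/2}$. Then $u=R_0g_1+\mathcal P\mu$ is a discrete field with source $(g_1,\cdot)$. By (5), $\alpha_h\lessapprox1$ and $\|\chi u\|_{\mathcal W}\lessapprox k^{-1/2}/\alpha_h$.

Let $U_2=(A_{\mathcal V_\bullet}+k^2)^{-1}g_2$, so that $\|U_2\|_{1,k}\le1/k$. Then $R_\bullet g_2=\chi_1U_2+R_\bullet g$, where

$$g=(\kappa^2+k^2)\chi_1U_2+[\Delta,\chi_1]U_2,\qquad\|g\|\lesssim1 .$$

Step 1 applies with $f_0=(1+\kappa^2/k^2)\chi_1U_2$, and $M\lessapprox\rho k^{-1/2}$. From (8) and (2),

$$|(g_1,R_\bullet g_2)|\lessapprox k^{-2}+\frac{1+\varepsilon\rho}{k\alpha_h}.$$

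Taking the supremum over $g_1$ and $g_2$ gives $\rho\lessapprox1/\alpha_h$. ∎

Together with (5), this also shows that the Galerkin solution is quasi-optimal in $\widetilde X$, with constant $\lessapprox\rho$.

### 3.5 Condition number estimates

**Theorem 1.** *Let $\Gamma$ be a polyhedral multi-screen, and consider the Dirichlet or the Neumann problem at a wave number where it is uniquely solvable. There are constants $C,c,p,s>0$, independent of $k$, $\beta$ and $h$, such that Assumption 1 and (7) imply*

$$C^{-1}L^{-p}\rho\ \le\ \operatorname{cond}_2(\mathbf T)\ \le\ CL^{p}\rho,\qquad\mathbf T:=\mathbf B^{1/2}\mathbf A\mathbf B^{1/2}.$$

*The spectral condition number of $\mathbf P\mathbf A$, that is, the ratio of the extreme moduli of its eigenvalues, is at most $\sqrt2\operatorname{cond}_2(\mathbf T)$.*

*Proof.* By Proposition 2, the extreme singular values of $\mathbf T$ are, in the sense of $\approx$, the norm and the inf-sup constant of $\mathsf a$ on $\widetilde X_h$. The inf-sup constant is $\approx1/\rho$ by Proposition 3. The norm is $\lessapprox1$ by (5). It is $\gtrapprox1$ by Lemma 2 and the bounds $\|\mu_j\|_{\widetilde X}\lessapprox\|\mu_j\|_\pm$ in the proof of Proposition 2.

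By Lemma 2, $\mathbf C_j^{-1/2}\check{\mathbf A}_j\mathbf C_j^{-1/2}=\mathbf S\pm i(\mathbf I-\mathbf S)$ with $\mathbf S$ real symmetric and $0\le\mathbf S\le\mathbf I$. The singular values of such a matrix lie in $[2^{-1/2},1]$. Hence $\mathbf P=\mathbf B^{1/2}\mathbf N\mathbf B^{1/2}$ with $\operatorname{cond}_2(\mathbf N)\le\sqrt2$, and $\mathbf P\mathbf A$ is similar to $\mathbf N\mathbf T$. ∎

**Corollary 1.** *Suppose that one of the following holds:*

1. *The problem is the Dirichlet problem, and $t\Gamma\subset\Gamma$ for $0\le t\le1$.*
2. *We have $\beta\ge\beta_0>0$ for a fixed $\beta_0$, on which the constants may depend.*

*For every $\gamma>7/6$ there is $c_\gamma>0$ such that $\operatorname{cond}_2(\mathbf T)\le CL^p$ for all $k\ge2$ and all meshes that satisfy Assumption 1 and $h\le c_\gamma k^{-\gamma}$.*

*In that case, consider conjugate gradients for $\mathbf A^*\mathbf B\mathbf A\mathbf x=\mathbf A^*\mathbf B\mathbf b$, preconditioned by $\mathbf B$. It reduces the $\mathbf B$-norm of $\mathbf b-\mathbf A\mathbf x$ by a factor $\mathrm{tol}\in(0,1)$ in $O(L^p\log(2/\mathrm{tol}))$ steps.*

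*Proof.* In the first case $\rho\lesssim1$ by Lemma 5. In the second, $\rho\le1+1/\beta_0$ by self-adjointness. Moreover $hk^{7/6}\le h^{1-7/(6\gamma)}$, so (7) holds when $c_\gamma$ is small. The preconditioned matrix of the iteration is similar to $\mathbf T^*\mathbf T$. ∎

The first case includes any number of convex plates through a common point, such as plates sharing a junction line, T-junctions and corner reflectors. For $h\simeq k^{-\gamma}$, the iteration count is polylogarithmic in $k$.

## 4 Sharpness of the Mesh Condition

A fixed number of elements per wavelength is not enough for the preconditioner. Piecewise linears cannot reproduce the small hypersingular energy of a glancing wave.

**Theorem 2.** *Let $\Gamma$ be a single panel, let the first part of Assumption 1 hold, and let $hk$ be small enough. For both problems, $\operatorname{cond}_2(\mathbf T)\gtrsim(hk^{7/6})^3$.*

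*Proof.* We may assume that $k$ is large, since otherwise the right-hand side is bounded. There are no unknowns on $E$.

By Lemma 2, $\mathbf T=\mathbf H^{1/2}\mathbf N\mathbf H^{1/2}$, where $\mathbf H=\operatorname{Re}\mathbf T\pm\operatorname{Im}\mathbf T$ is positive definite and $\mathbf N=\mathbf S\pm i(\mathbf I-\mathbf S)$ is as above. The numerical ranges of $\mathbf N$ and $\mathbf N^{-1}$ have distance at least $2^{-1/2}$ from zero. Hence $\operatorname{cond}_2(\mathbf T)\ge\frac12\operatorname{cond}_2(\mathbf H)$.

Let $m_+$ and $m_-$ be the norm and the inf-sup constant of the $L^2$ pairing between $(Y_1,\|\cdot\|_+)$ and $(Z_1,\|\cdot\|_-)$. Lemma 2 gives $\operatorname{cond}_2(\mathbf H)\simeq(m_+/m_-)^2$.

A pair of corresponding basis functions has $(\psi,y)\simeq h^2$, and $\|y\|_+^2\lesssim h$ by (16). Also

$$\|\psi\|_-^2\lesssim h^4\int_{|\xi|\le1/h}w^{-1}+h\|\psi\|^2\lesssim h^3 .$$

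Thus $m_+\gtrsim1$.

Now let $g=\omega(x)e^{ikx_1}$, with a fixed smooth $\omega$ supported inside the panel and $\|\omega\|=1$. Then $\|g\|_+^2\lesssim k^{1/2}$. Put $y=Q_1g$. By Lemma 10(i) and first-order approximation, $\|y-g\|\lesssim hk$.

Let $y_0$ be the part of $y$ with frequencies $|\xi|\le c_1/h$, where $c_1$ is small and $2hk\le c_1$. Most of the mass of $\hat y$ lies in $k/2\le|\xi|\le2k$, so $\|D^2y_0\|\gtrsim k^2$.

The function $y$ is affine on each triangle of its mesh and zero outside the panel. On each of these sets, apply $h^2\|D^2v\|\lesssim\|v\|+h^3\|D^3v\|$ to $v=y_0-y$. Summing gives

$$h^2\|D^2y_0\|\lesssim\|y-y_0\|+c_1h^2\|D^2y_0\| .$$

For small $c_1$ it follows that $\|y\|_+^2\gtrsim h^{-1}\|y-y_0\|^2\gtrsim h^3k^4$. On the other hand, $|(\psi,y)|=|(\psi,g)|\le\|\psi\|_-\|g\|_+$ for all $\psi\in Z_1$. Hence $m_-^2\lesssim h^{-3}k^{-7/2}$. ∎

## 5 Conclusions

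On polyhedral multi-screens, and under the stated mesh conditions, Calderón blocks on the flat panels remove the dependence on $h$ and $k$ up to logarithms and the factor $\rho$. That factor cannot be avoided by this preconditioner, and the mesh exponent $7/6$ is optimal for it.

Several matters are not settled here. The exponents $p$ and $s$ were not optimized, so at fixed $k$ we do not recover the power two of [9]. The iteration bound concerns the normal equations, and no GMRES bound is claimed. For real $\kappa$ we bound $\rho$ only in the star-shaped Dirichlet case, so the Neumann result remains a two-sided comparison with $\rho_N$. Flatness of the panels is used throughout.

## References

1. F. Alouges, M. Averseng. New preconditioners for the Laplace and Helmholtz integral equations on open curves: analytical framework and numerical results. *Numer. Math.* 148 (2021).
2. M. Averseng. Jump-preserving polynomial interpolation in non-manifold polyhedra. arXiv:2211.08223.
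3. M. Averseng, X. Claeys, R. Hiptmair. Boundary element methods for the Laplace hypersingular integral equation on multiscreens: a two-level substructuring preconditioner. arXiv:2310.09204.
4. A. Buffa, S. H. Christiansen. A dual finite element complex on the barycentric refinement. *Math. Comp.* 76 (2007).
5. S. N. Chandler-Wilde, D. P. Hewett. Wavenumber-explicit continuity and coercivity estimates in acoustic scattering by planar screens. arXiv:1407.6863.
6. S. N. Chandler-Wilde, P. Monk. Wave-number-explicit bounds in time-harmonic scattering. *SIAM J. Math. Anal.* 39 (2008).
7. S. N. Chandler-Wilde, S. Sadeghi. Integral equation methods for scattering by general compact obstacles: wavenumber-explicit estimates. arXiv:2601.19456.
8. X. Claeys, R. Hiptmair. Integral equations on multi-screens. *Integral Equations Operator Theory* 77 (2013).
9. K. Cools, C. Urzúa-Torres. Calderón preconditioning for acoustic scattering at multi-screens. arXiv:2212.00646.
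10. J. Galkowski. The $L^2$ behavior of eigenfunctions near the glancing set. arXiv:1604.01699.
11. J. Galkowski, E. H. Müller, E. A. Spence. Wavenumber-explicit analysis for the Helmholtz $h$-BEM: error estimates and iteration counts for the Dirichlet problem. arXiv:1608.01035.
12. M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton, 1983.
13. B. Haberman, D. Tataru. Uniqueness in Calderón's problem with Lipschitz conductivities. *Duke Math. J.* 162 (2013).
14. R. Hiptmair. Operator preconditioning. *Comput. Math. Appl.* 52 (2006).
15. W. McLean, O. Steinbach. Boundary element preconditioners for a hypersingular integral equation on an interval. *Adv. Comput. Math.* 11 (1999).
16. B. Perthame, L. Vega. Morrey–Campanato estimates for Helmholtz equations. *J. Funct. Anal.* 164 (1999).
17. A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.* 28 (1974).
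18. Ya. G. Sinai. Billiard trajectories in a polyhedral angle. *Russian Math. Surveys* 33 (1978).
19. O. Steinbach. *Stability Estimates for Hybrid Coupled Domain Decomposition Methods.* Springer, 2003.
20. O. Steinbach, W. L. Wendland. The construction of some efficient preconditioners in the boundary element method. *Adv. Comput. Math.* 9 (1998).
21. D. Tataru. On the regularity of boundary traces for the wave equation. *Ann. Scuola Norm. Sup. Pisa* 26 (1998).

## Appendix A. Auxiliary Lemmas

### A.1 Estimates on cones

Let $\mathcal A$ be a finite set of affine hyperplanes in $\mathbb R^d$, $d\le3$. It cuts $\mathbb R^d$ into convex *cells*, whose $(d-1)$-dimensional faces we call *walls*. It is *central* if all its hyperplanes contain the origin.

Let $\mathcal V_*$ be the space of functions that are $H^1$ on every cell. A subspace $\mathcal V$ is *admissible* if it is defined by choosing, on each wall, one of three conditions: no constraint, equal traces, or zero traces. Let $A$ be the Laplacian with form domain $\mathcal V$. For $z=\lambda+i\sigma$ with $\sigma>0$, put

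$$m=|z|^{1/2},\qquad a_z(u,v)=(\nabla u,\nabla v)-z(u,v),\qquad\|u\|_{\mathcal V,z}=\||A-z|^{1/2}u\| .$$

By the spectral theorem,

$$\begin{gathered}
\sigma\|u\|^2\le\|u\|_{\mathcal V,z}^2\le\|u\|_{1,m}^2\le\frac{3m^2}\sigma\|u\|_{\mathcal V,z}^2,\\
\|u\|_{\mathcal V,z}=\sup_{v\in\mathcal V}\frac{|a_z(u,v)|}{\|v\|_{\mathcal V,z}}\le\sigma^{-1/2}\|(A-z)u\| .
\end{gathered} \tag{10}$$

In A.1 and A.2 we write $r=|x|$, and $\lessapprox$ allows powers of

$$\Lambda=\log\big(2+\lambda_+/\sigma+1/(\sigma\delta^2)\big),$$

where $\delta>0$ is a parameter. For $z=k^2+ik$ and $\delta\ge h$, we have $\Lambda\lesssim L$.

**Lemma 3.** *Let $|\cdot|$ be a seminorm on $\mathcal V$ with $|u|\le K\|u\|_{1,m}$. Suppose also that $|u|\le K\tau^{-1/2}\|(A-\lambda-i\tau)u\|$ whenever $u\in D(A)$ and $\sigma\le\tau\le\lambda$. Then $|u|\lessapprox K\|u\|_{\mathcal V,z}$.*

*Proof.* If $\lambda\le\sigma$, then $\|u\|_{1,m}\simeq\|u\|_{\mathcal V,z}$. Otherwise split $u$ spectrally into the part where $|A-\lambda|\le\sigma$, the parts where $\tau/2<|A-\lambda|\le\tau$ with $\tau=2^j\sigma\le\lambda$ and $j\ge1$, and a remainder. Use the second hypothesis on each part, taking $\tau=\sigma$ for the first. On the remainder $|A-\lambda|>\lambda/2$, so the two norms are again equivalent. There are $O(\Lambda)$ terms. ∎

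The next estimate is of Morawetz type, compare [16]. We derive it by an inner variation, so that no regularity at edges or vertices is needed.

**Lemma 4.** *If $\mathcal A$ is central, then every $u\in\mathcal V$ satisfies*

$$\int\frac{|\nabla u|^2+m^2|u|^2}{1+mr}\lessapprox\|u\|_{\mathcal V,z}^2 .$$

*Proof.* Let $\lambda>0$, $u\in D(A)$, $f=(A-\lambda)u$ and $R\ge2/\sqrt\lambda$. Put $\mathbf v=x/(r+R)$ and $u_t(x)=u(x+t\mathbf v(x))$ for small $t<0$. This change of variables preserves rays, so $u_t\in\mathcal V$. Also $(u_t-u)/t\to\mathbf v\cdot\nabla u$ in $L^2$. With $I(u)=\|\nabla u\|^2-\lambda\|u\|^2$,

$$I(u_t)-I(u)-2\operatorname{Re}(f,\bar u_t-\bar u)=I(u_t-u)\ge-O(t^2).$$

Change variables in $I(u_t)$, divide by $t$, and let $t\to0^-$. This gives

$$\int2(D\mathbf v\,\nabla u)\cdot\nabla\bar u-\operatorname{div}\mathbf v\,(|\nabla u|^2-\lambda|u|^2)\le2\operatorname{Re}(f,\mathbf v\cdot\nabla\bar u).$$

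Let $\phi=R/(r+R)^2$ and $b=(d-1)/(r+R)$. The matrix $D\mathbf v$ is symmetric and at least $\phi$ times the identity. Moreover $\operatorname{div}\mathbf v=\phi+b$ and $|\nabla b|\le\sqrt\lambda\,\phi$. Adding the real part of the equation tested with $b\bar u$, we obtain

$$\frac12\int\phi\,(|\nabla u|^2+\lambda|u|^2)\le\int|f|\,\big(2|\nabla u|+\sqrt\lambda\,|u|\big). \tag{11}$$

Now let $\sigma\le\tau\le\lambda$, so that $m^2\simeq\lambda$, and normalize $\|(A-\lambda-i\tau)u\|=\tau^{1/2}$. Then $\|f\|\le\tau^{1/2}$, and $\|u\|_{1,m}\lesssim m\tau^{-1/2}$ by (10). So (11) gives $\|u\|^2_{1,m,\{r<R\}}\lesssim mR$.

Use this for dyadic $R$ from $2/\sqrt\lambda$ until $R$ exceeds $m/\tau$, and use the global bound beyond. The integral in the statement is then $\lesssim\Lambda$. It is also at most $\|u\|_{1,m}^2$, so Lemma 3 applies. ∎

The same inequality yields the known bound for star-shaped obstacles [6].

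**Lemma 5.** *If $t\Gamma\subset\Gamma$ for $0\le t\le1$, then $\rho_D\lesssim1$.*

*Proof.* For $t<0$ the above change of variables maps $\Gamma$ into itself. So (11) holds for $\mathcal V_D$, with $\lambda=k^2$ and $R=1$. Let $g\in L^2(B_1)$, $0<\tau\le k$ and $u=(A-k^2-i\tau)^{-1}g$, so that $f=g+i\tau u$.

Testing with $\bar u$ gives $\tau\|u\|^2\le\|g\|\|u\|_{B_1}$ and $\|\nabla u\|^2\le k^2\|u\|^2+\|g\|\|u\|_{B_1}$. Hence $\tau\|u\|\|u\|_{1,k}\lesssim k\|g\|\|u\|_{B_1}$, and (11) yields $\|u\|_{1,k,B_1}\lesssim\|g\|$. The case $\beta=0$ follows by limiting absorption. ∎

### A.2 Norm equivalences

**Lemma 6.** *Let $\mathcal V_1$ and $\mathcal V_2$ be admissible, possibly for different sets of hyperplanes. Let $\chi$ be real and Lipschitz, with $|\chi|\le1$, $\chi\mathcal V_1\subset\mathcal V_2$ and $\chi\mathcal V_2\subset\mathcal V_1$. Assume one of the following:*

*(i) $|\nabla\chi|\lesssim\sigma/m$.*

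*(ii) Both sets are central, and $|\nabla\chi|\lesssim m/(1+mr)$.*

*Then $\|\chi u\|_{\mathcal V_2,z}\lessapprox\|u\|_{\mathcal V_1,z}$.*

*Proof.* We check the hypotheses of Lemma 3. The first holds because $|\nabla\chi|\lesssim m$. For the second, let $z'=\lambda+i\tau$ with $\sigma\le\tau\le\lambda$, and put $f=(A_{\mathcal V_1}-z')u$. For $v\in\mathcal V_2$,

$$a_{z'}(\chi u,v)=(f,\chi v)+\int\nabla\chi\cdot(u\nabla v-v\nabla u).$$

The first term is at most $\tau^{-1/2}\|f\|\|v\|_{\mathcal V_2,z'}$. The integral is $\lessapprox\|u\|_{\mathcal V_1,z'}\|v\|_{\mathcal V_2,z'}$. In case (i) this follows from (10). In case (ii) it follows from Lemma 4, applied to both $u$ and $v$. Hence, by (10),

$$\|\chi u\|_{\mathcal V_2,z}\le\|\chi u\|_{\mathcal V_2,z'}\lessapprox\tau^{-1/2}\|f\| .\qquad∎$$

Let $e$ be the intersection of two non-parallel hyperplanes of $\mathcal A$. If $\mathcal A$ is central or $m\ge1$, then

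$$\Big\|\frac u{\operatorname{dist}(\cdot,e)+\delta}\Big\|\lesssim\log\Big(2+\frac1{m\delta}\Big)\|u\|_{1,m},\qquad u\in\mathcal V_* . \tag{12}$$

To see this, extend $u$ from each cell to $\mathbb R^d$, after scaling to $m=1$ in the central case. On the planes orthogonal to $e$, apply the rescaled Hardy inequality

$$\int_{r<1}\frac{|u|^2}{r^2\log^2(2/r)}\lesssim\|u\|^2_{H^1(\mathbb R^2)} .$$

An *edge multiplier* is a real Lipschitz function $\theta$ that is constant in the directions of $e$ and satisfies $|\theta|\le1$ and $|\nabla\theta|\lesssim(\operatorname{dist}(\cdot,e)+\delta)^{-1}$. By (12), $\|\theta u\|_{1,m}\lessapprox\|u\|_{1,m}$.

**Lemma 7.** *Let $\mathcal V$ be admissible, and let $\theta$ be $1$ or an edge multiplier. Then*

$$\|\theta u\|_{\mathcal V_*,z}\lessapprox\|u\|_{\mathcal V,z},\qquad u\in\mathcal V, \tag{13}$$

*in each of two cases: (a) $\mathcal A$ is central; (b) $z=k^2+ik$ and $u$ is localized.*

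*Proof.* (a) We use induction on $d$, for all $z$ at once. For $d=0$ both spaces are $\mathbb C$, with the same norm.

For a unit vector $y$, let $\mathcal A_y$ consist of the hyperplanes containing $y$. Choose a convex open cone $C_y$ about $y$ whose closure meets the other hyperplanes only at the origin. Inside $C_y$, the spaces $\mathcal V$ and $\mathcal V_*$ coincide with spaces $\mathcal V_y$ and $\mathcal V_{*,y}$ that belong to $\mathcal A_y$.

Rescaling a fixed finite partition of unity gives functions $\omega_0,\dots,\omega_n$ with $\sum\omega_i^2=1$ and $|\nabla\omega_i|\lesssim m/(1+mr)$. Here $\omega_0$ is supported in $r\le2/m$, and every other $\omega_i$ is supported in some $C_y\cap\{r\ge1/m\}$. By (10), (12) and Lemma 4,

$$\|\theta\omega_0^2u\|_{\mathcal V_*,z}\lessapprox\|\omega_0^2u\|_{1,m}\lessapprox\|u\|_{\mathcal V,z}.$$

For $i\ge1$, write $\theta=\theta'\theta''$. Take $(\theta',\theta'')=(1,\theta)$ if $\theta=1$ or $y\in e$, and $(\theta,1)$ otherwise. In the latter case $\operatorname{dist}(\cdot,e)\gtrsim r$ on $C_y$. So $\theta'\omega_i$ always satisfies Lemma 6(ii), and $\theta''$ is always constant along $y$. We claim that

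$$\|\theta\omega_i^2u\|_{\mathcal V_*,z}\lessapprox\|\theta''\omega_iu\|_{\mathcal V_{*,y},z}\lessapprox\|\omega_iu\|_{\mathcal V_y,z}\lessapprox\|u\|_{\mathcal V,z}. \tag{14}$$

The outer inequalities follow from Lemma 6. For the middle one, note that $\mathcal V_y$ and $\mathcal V_{*,y}$ are invariant under translations along $y$. The Fourier transform in that direction turns each squared norm into $\int\|\hat v(\zeta)\|^2_{z-\zeta^2}\,d\zeta$, with the norm of the corresponding space on $y^\perp$. Replacing $z$ by $z-\zeta^2$ does not increase $\Lambda$, so the induction hypothesis applies uniformly in $\zeta$. Summing over $i$ proves (a).

(b) Cover the fixed ball containing the support of $u$ by finitely many balls, such that the closure of each meets only hyperplanes through its centre $y$. Take a fixed subordinate partition with $\sum\omega_i^2=1$ on that ball, and repeat (14). The outer inequalities now follow from Lemma 6(i), since $\sigma/m\simeq1$. The middle one is case (a) with origin $y$. ∎

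From now on $z=k^2+ik$. The set $\mathcal A$ consists of the planes $\Pi_j$ and of the planes through the edges of each panel that are perpendicular to it. Then $\mathcal V_D$, $\mathcal V_0$, $\mathcal V_N$ and $H^1(\mathbb R^3\setminus\Pi_j)$ are admissible.

*Proof of Proposition 1.* The bound for cut-offs is Lemma 6(i). Let $u\in\mathcal V$ be localized, and let the cut-off $\chi$ equal one near its support. By (13),

$$|a_z(u,v)|=|a_z(u,\chi v)|\le\|u\|_{\mathcal V_*}\|\chi v\|_{\mathcal V_*}\lessapprox\|u\|_{\mathcal V_*}\|v\|_{\mathcal V}\qquad(v\in\mathcal V).$$

With (10), this reverses (13) for $\theta=1$. Thus

$$\|u\|_{\mathcal V}\approx\|u\|_{\mathcal V_*}\quad\text{for every admissible }\mathcal V\text{ and every localized }u\in\mathcal V. \tag{15}$$

The proposition is a special case. ∎

### A.3 Estimates near panels and edges

**Lemma 8.** *(i) For every plane $\Pi$, we have $\|G|_\Pi\|_+\lessapprox\|G\|_{\mathcal V_0}$. Every $g$ with $\|g\|_+<\infty$ is the trace of a function $G$ that is even across $\Pi$ and satisfies $\|G\|_{\mathcal V_0}\lesssim\|g\|_+$.*

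*(ii) For $h\le\delta\le1$ there is a Lipschitz function $\theta_j$, with values in $[0,1]$, that equals one on $N_\delta(\Gamma_j)\setminus N_{C\delta}(E)$. Its support meets $\Gamma\cup\Pi_j$ only in $\Gamma_j\setminus N_\delta(\partial\Gamma_j)$. For localized $u\in\mathcal V_N$, let $G^\pm$ be the even reflections of $\theta_ju$ from the two sides of $\Pi_j$. Then*

$$\|\theta_ju\|_{\mathcal V_N}+\|G^\pm\|_{\mathcal V_0}\lessapprox\|u\|_{\mathcal V_N}.$$

*Proof.* Let the plane be $x_3=0$.

(i) The trace bound follows from Cauchy–Schwarz and

$$\int_{\mathbb R}\frac{dt}{|t^2+|\xi|^2-z|}\lesssim\frac{\log(2+k)}{w(\xi)} .$$

For the lifting, take the partial Fourier transform $\hat g(\xi)e^{-w(\xi)|x_3|}$, and use $|t^2+|\xi|^2-z|\le t^2+w^2$.

(ii) Let $d_i(x_1,x_2)$ be the signed inward distances to the edge lines of $\Gamma_j$. Let $\vartheta(t)$ be zero for $t\le1$, one for $t\ge2$, and affine in between. Put

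$$\theta_j=\prod_i\vartheta\Big(\frac{c_2d_i}{|x_3|+\delta}\Big).$$

A point $x\in\Gamma_j$ has distance $\gtrsim\operatorname{dist}(x,\partial\Gamma_j)$ from the other panels. So the geometric properties hold for small $c_2$. Each factor is an edge multiplier. By (13) and (15), $\theta_ju$ is bounded in both $\mathcal V_N$ and $H^1(\mathbb R^3\setminus\Pi_j)$, each with its norm (1). The square of the latter norm is $\frac12\|G^+\|^2_{\mathcal V_0}+\frac12\|G^-\|^2_{\mathcal V_0}$. ∎

**Lemma 9.** *There is $c_0>0$ with the following property. Let $\ell=c_0/k$, let $C$ be fixed, and let $hk$ be small enough. Then every localized $u\in\mathcal V_N$ satisfies*

$$\|u\|_{1,k,N_\ell(E)}+h^{-1}\|u\|_{N_{Ch}(E)}+h^{-1/2}\|u^\pm\|_{\Gamma\cap N_{Ch}(E)}+k^{-1/4}\|u\|_{1,k,N_\ell(\Gamma)}\lessapprox\|u\|_{\mathcal V_N}.$$

*Proof.* Let $e$ be an edge line. Take an edge multiplier $\theta$, with $\delta=\ell$, that equals one on $N_{2\ell}(e)$ and vanishes outside $N_{3\ell}(e)$. Put $v=\theta u$. By (12),

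$$k\|v\|\lesssim c_0\log(2+1/c_0)\|v\|_{1,k},$$

so $k\|v\|\le\frac12\|v\|_{1,k}$ for small $c_0$. Also $\|v\|_{1,k}^2\le\|v\|_{\mathcal V_*}^2+2k^2\|v\|^2$. Hence $\|v\|_{1,k}\lessapprox\|u\|_{\mathcal V_N}$ by (13). This bounds the first term. The second follows from (12) for $v$, with $\delta=h$. The third then follows from the trace inequality on tetrahedra.

For the last term, use Lemma 8(ii) with $\delta$ a small multiple of $\ell$. In view of the first term, it suffices to estimate $G=G^\pm$ on the slab $|x_3|<\delta$. The part of $G$ with frequencies above $2k$ has $\|\cdot\|_{1,k}$ norm $\lesssim\|G\|_{\mathcal V_0}$.

Let $G_0$ be the remaining part. Apply Lemma 8(i) to $kG_0$ and $\nabla G_0$, and use $w\ge k^{1/2}$. On every plane, their squared $L^2$ norms are $\lessapprox k^{3/2}\|G\|^2_{\mathcal V_0}$. Integrate across the slab, and finally decrease $c_0$ so that $\ell\le\delta$. ∎

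### A.4 Stability of the duality pairing

Since $w\lesssim h^{-1}+h|\xi|^2$, we have

$$\|v\|_+^2\lesssim h^{-1}\|v\|^2+h\|\nabla v\|^2\quad(v\in H^1(\mathbb R^2)),\qquad\|y\|_+\lesssim h^{-1/2}\|y\|\quad(y\in Y_j). \tag{16}$$

**Lemma 10.** *For either pair $(Y_j,Z_j)$, define $Q_jg\in Y_j$ by $(Q_jg-g,\psi)=0$ for all $\psi\in Z_j$.*

*(i) Under the first part of Assumption 1, $Q_j$ is well defined and uniformly bounded in $L^2(\Gamma_j)$.*

*(ii) Under Assumption 1, and for $hk^{7/6}$ small enough, every $g$ on $\Pi_j$ satisfies*

$$\|Q_jg\|_++h^{-1/2}\|g-Q_jg\|_{\Gamma_j}\lessapprox\|g\|_+ .$$

*Moreover, the pairing of $(Y_j,\|\cdot\|_+)$ with $(Z_j,\|\cdot\|_-)$ has inf-sup constant $\gtrapprox1$.*

*Proof.* (i) For the pair in Section 3.1, the element matrix of the pairing has diagonal entries $22|T|/108$ and off-diagonal entries $7|T|/108$. It is therefore uniformly positive definite after scaling.

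For the pair in Section 3.2, the mean of $y\in Y_j$ over $T$ is $\frac13c_T+\frac19\sum_xy(x)$, where $x$ runs over the vertices and edge midpoints of $T$. Let $n_x$ be the number of triangles of $\Gamma_j$ at $x$. Testing with $\psi|_T=\bar c_T/|T|$ gives

$$(y,\psi)=\frac13\sum_T|c_T|^2+\frac19\sum_xn_x|y(x)|^2 .$$

In both cases, quasi-uniformity now gives the $L^2$ inf-sup condition.

(ii) Let $\|g\|_+=1$, and put $f=\theta_jg$ with $\delta$ a large fixed multiple of $h$. Apply Lemmas 8 and 9 to $\chi_1$ times the lifting of $g$. They give $\|f\|_+\lessapprox1$ and $\|g-f\|_{\Gamma_j}\lessapprox h^{1/2}$.

The exponent $7/6$ enters through the inequality

$$\min(1,h|\xi|)^4\lesssim hw(\xi). \tag{17}$$

For $|\xi|\le2k$, it follows from $(hk)^4\le hk^{1/2}$. For $|\xi|>2k$, it follows from $w\simeq|\xi|$.

Let $f_0$ be the convolution of $f$ with an even mollifier of radius $h$. Then $\|f_0\|_+\lessapprox1$, and (17) gives $\|f-f_0\|+h^2\|D^2f_0\|\lessapprox h^{1/2}$. The function $f_0$ vanishes on several layers of triangles along $\partial\Gamma_j$.

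Let $y\in Y_j$ interpolate $f_0$ at the nodes in the Neumann case, and at the barycentres in the Dirichlet case. Away from $\partial\Gamma_j$, nodal interpolation reproduces affine functions. So does interpolation at the barycentres on a uniform mesh, by central symmetry. The Bramble–Hilbert lemma gives

$$\|f_0-y\|+h\|\nabla(f_0-y)\|\lesssim h^2\|D^2f_0\|\lessapprox h^{1/2}.$$

On other meshes, the Dirichlet case has the extra term $h\|\nabla f_0\|$. It obeys the same bound, because $h\le k^{-3/2}$ gives (17) with exponent $2$ in place of $4$.

By (16), $\|y\|_+\lessapprox1$. Also $\|g-y\|_{\Gamma_j}\lessapprox h^{1/2}$. The claimed bound follows from $Q_jg=y+Q_j(g-y)$, part (i) and (16). Finally, for $\psi\in Z_j$,

$$\|\psi\|_-=\sup_g\frac{|(\psi,Q_jg)|}{\|g\|_+}\lessapprox\sup_{y\in Y_j}\frac{|(\psi,y)|}{\|y\|_+}.$$

The transposed inf-sup condition follows because the dimensions agree. ∎

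### A.5 Consistency of the discrete fields

We use $\mathcal W$, $\mathcal W_h$ and $\bullet$ as in the proof of Proposition 3.

**Lemma 11.** *There is $s\in(0,1]$, depending only on $\Gamma$, with the following property. Let Assumption 1 hold, let $hk^{7/6}$ be small enough, and put $\varepsilon=(hk^{7/6})^s$. Let $U\in\mathcal V_\bullet$ and $f\in\mathcal W$ be localized, and put $M=\|U\|_{\mathcal W}+\|f\|_{\mathcal W}$. Suppose that*

$$\mathcal R(v):=k^2(f,v)-(\nabla U,\nabla v)$$

*vanishes for all $v\in\mathcal V_\bullet$ supported in $B_1$. Then:*

*(i) There is $\eta$, supported in $B_1$, with $U-\eta\in\mathcal W_h$ and $\|\eta\|_{1,k}\lessapprox\varepsilon M$.*

*(ii) We have $|\mathcal R(v)|\lessapprox\varepsilon M\|v\|_{\mathcal W}$ for all $v\in\mathcal W_h$ supported in $B_1$.*

*Proof.* Normalize $M=1$, and take $c_0$ so small that $N_\ell(\Gamma)\subset B_1$. Write $\mathcal E(S)=\|U\|_{1,k,S}^2+\|f\|_{1,k,S}^2$. By Lemma 9,

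$$\mathcal E(N_\ell(E))\lessapprox1,\qquad\mathcal E(N_\ell(\Gamma))\lessapprox k^{1/2}.$$

*Step 1: decay at the edges.* We prove a Meyers-type estimate. For every small ball $B_r(x)$ there is a ball $B'$, with $B_{2r}(x)\subset B'\subset B_{Kr}(x)$ and $K$ fixed, that meets only planes of $\mathcal A$ through its centre. Indeed, the planes meeting a small ball have a common point within a multiple of its radius. Recentre there, enlarge, and repeat. The process stops because there are finitely many planes.

Up to similarity, only finitely many configurations occur in $B'$. So the Sobolev–Poincaré inequality

$$\|U-U'\|_{B'}\lesssim\|\nabla U\|_{L^{6/5}(B')}$$

holds uniformly. Here $U'$ is constant on each component of $B'\setminus\Gamma$, and $U'=0$ in the Dirichlet case if $B'$ meets $\Gamma$. Let $\langle\cdot\rangle_r$ denote the mean over $B_r(x)$. For $B_{Kr}(x)\subset N_\ell(\Gamma)$, Caccioppoli's inequality for $U-U'$ gives

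$$\langle|\nabla U|^2\rangle_r\lesssim\langle|\nabla U|^{6/5}\rangle_{Kr}^{5/3}+\langle|kf|^2\rangle_{Kr}.$$

By Gehring's lemma [12, Ch. V, Prop. 1.1], this reverse Hölder inequality improves, for some $q_0\in(2,6]$, to

$$\langle|\nabla U|^{q_0}\rangle_r^{1/q_0}\lesssim\langle|\nabla U|^2\rangle_{2r}^{1/2}+\langle|kf|^{q_0}\rangle_{2r}^{1/q_0}.$$

Take $x\in E$ and $r=\ell/K$. By Sobolev's inequality on the cells of $B'$, the square of the right-hand side is $\lesssim\ell^{-3}\mathcal E(B_\ell(x))$. The set $N_t(E)$ fills a fraction $O((kt)^2)$ of each such ball. Hölder's inequality and a covering of $E$ give, with $s=1-2/q_0$,

$$\|\nabla U\|_{N_t(E)}\lessapprox(kt)^s,\qquad t\le\ell. \tag{18}$$

*Step 2: regularity away from the edges.* Fix $C_1$ larger than twice the diameter of any element patch, measured in units of $h$. Let $S=N_{C_1h}(\Gamma)\setminus N_{C_2h}(E)$, with $C_2$ large. Cover $S$ by balls $B_t(x)$ with $x\in\Gamma$ and $t=c\min(\operatorname{dist}(x,E),\ell)\ge h$. We can arrange that their doubles have bounded overlap, lie in $N_\ell(\Gamma)$, and meet $\Gamma$ in flat discs.

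On each half-ball, $-\Delta U=k^2f\in H^1$, with a homogeneous Dirichlet or Neumann condition on the disc. The local $H^3$ estimate and the trace inequality give, on every plane $\Pi$ parallel to the disc,

$$\|D^2U\|^2_{\Pi\cap B_t(x)}\lesssim t^{-3}\big(\|\nabla U\|^2_{B_{2t}(x)}+(kt)^2\mathcal E(B_{2t}(x))\big).$$

On the disc itself this holds from both sides. Group the balls by dyadic size, and use (18) for those centred in $N_{\ell/2}(E)$. The others have $t\simeq1/k$. We obtain

$$h^3\|D^2U^\pm\|^2_{\Gamma\cap S}+h^2\|D^2U\|_S^2\lessapprox\sum_{t\ge h\text{ dyadic}}\Big(\frac ht\Big)^3(kt)^{2s}+(hk)^3k^{1/2}\lesssim\varepsilon^2. \tag{19}$$

Put $C_3=C_1+C_2$.

*Step 3: the Neumann problem.* Here (ii) is trivial, since $\mathcal W_h\subset\mathcal V_N$. By [2, Theorem 1.2], there is a piecewise affine interpolant $I_hU\in H^1((-2,2)^3\setminus\Gamma)$ with the following property. On each tetrahedron, $\|U-I_hU\|+h\|\nabla(U-I_hU)\|$ is bounded by $Ch^n$ times the broken $H^n$ seminorm of $U$ on its patch, for $n=1,2$.

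Put $\eta=(1-\operatorname{dist}(\cdot,\Gamma)/h)_+(U-I_hU)$. Then $U-\eta$ has the same traces as $I_hU$, so it lies in $\mathcal W_h$. By (18) and (19),

$$\|\eta\|_{1,k}\lesssim h\|D^2U\|_S+\|\nabla U\|_{N_{C_3h}(E)}\lessapprox\varepsilon .$$

*Step 4: the Dirichlet problem.* Here (i) holds with $\eta=0$, since $\mathcal V_D\subset\mathcal W_h$. Let $v$ be as in (ii), with $\|v\|_{\mathcal W}=1$. Let $\omega$ equal one on $N_{C_3h}(E)$ and vanish outside $N_{2C_3h}(E)$, with $0\le\omega\le1$ and $|\nabla\omega|\lesssim1/h$. Lemma 9 gives $h^{-1}\|\omega v\|+\|\nabla(\omega v)\|\lessapprox1$. With (18),

$$|\mathcal R(\omega v)|\lessapprox hk+(hk)^s\lesssim\varepsilon .$$

By Green's formula, $\mathcal R((1-\omega)v)=\int_\Gamma\phi v$, where $\phi$ is $1-\omega$ times the jump of $\partial_nU$. Since $v$ has mean zero on every triangle,

$$\Big|\int_\Gamma\phi v\Big|\lesssim h\|\nabla_\Gamma\phi\|_\Gamma\|v\|_\Gamma .$$

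For the same reason $Q_j(v|_{\Pi_j})=0$, so Lemmas 10 and 8 give $\|v\|_\Gamma\lessapprox h^{1/2}$. Finally, the trace inequality on tetrahedra, applied to the term containing $\nabla\omega$, gives

$$h^{3/2}\|\nabla_\Gamma\phi\|_\Gamma\lesssim h^{3/2}\|D^2U^\pm\|_{\Gamma\cap S}+h\|D^2U\|_S+\|\nabla U\|_{N_{3C_3h}(E)}\lessapprox\varepsilon .$$

This proves (ii). ∎
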